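# In the Worst Case, Polynomial-Time Robust PCA Needs Almost One Extra Component per Outlier Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outlier robust PCA discards $k$ columns of a matrix and fits the rest with $r$ components. The A\* algorithm of Shah, He, Maung and Schweitzer relies on the fact that an extra component can replace an outlier. The optimal error is matched by $r+k$ components without search, and by $r+k-j$ components after a search of depth $j$. We show that this exchange can hardly be improved when $r$ is part of the input. Unless P = NP, no polynomial-time algorithm matches the optimal error with $r+(1-\delta)k$ components, for any constant $\delta>0$. If 3SAT with $\mu$ clauses has no randomized algorithm of running time $2^{O(\mu^{0.91})}$, then even $r+k-(\log k)^{16}$ components are not enough. The second result holds for noiseless data, for every approximation factor, and when the number of discarded columns may be superpolynomial in $k$. We also show that the suboptimality bound of the weighted A\* algorithm is NP-hard to attain for every constant weight below 1. At weight 1 the bound holds trivially.

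## 1. Introduction

Principal component analysis (PCA) approximates the columns of an $m\times n$ matrix $X$ by vectors in an $r$-dimensional subspace. A few atypical columns can distort that subspace. The outlier robust variant therefore discards $k$ columns, chosen so that the error on the others is as small as possible.

Shah et al. (Ref. 1) solve this problem exactly by A\* search over column subsets. Their heuristic replaces each outlier that is still to be selected with one additional component. At the root it is the error of ordinary PCA with $r+k$ components, which never exceeds the optimal robust error. Each level of search *saves* one of the $k$ extra components and multiplies the worst-case work by up to $n$. Polynomial time thus saves any constant number of them.

The exchange looks wasteful, since a component can help every column and discarding an outlier removes only one. It is natural to expect that a better relaxation would manage with $k/2$ extra components, or at least with $k-\sqrt k$.

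In this paper we show that, in the worst case, it would not. The following table gives the number of components needed to match the optimal error in polynomial time.

| Components | Status |
|---|---|
| $r+k-O(1)$ | Enough, by the bounds of Ref. 1 |
| $r+k-(\log k)^{16}$ | Not enough under Hypothesis 1 below, even for noiseless data |
| $r+(1-\delta)k$ | Not enough unless P = NP |

The lower bounds apply to all algorithms, whether or not they use search. They also show that it is hard to obtain any constant-fraction improvement over ordinary PCA with the same number of components, even when the optimal robust error is zero or negligible. The hard matrices have large $r$, and we claim nothing for small $r$.

Section 2 defines the problem and reviews earlier work. Section 3 lists the known results that we use. Section 4 gives the main construction, and Section 5 states and proves the theorems.

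## 2. The Problem Being Addressed

The input is a rational matrix $X$ and integers $k,r$. Running time is measured in terms of the bit length of the input, and logarithms are to base 2. For a set $Q$ of columns with complement $P$, define

$$e(Q,r)=\min_{V,A}\|X_P-VA\|_F^2,\qquad E(k,r)=\min_{|Q|\le k}e(Q,r), \tag{1}$$

where $V$ has $r$ columns. The value $e(Q,r)$ is the sum of the $m-r$ smallest eigenvalues of $X_PX_P^T$. The optimal robust error is $E(k,r)$, and the error of ordinary PCA is $E(0,r)$. We call the data *noiseless* if $E(k,r)=0$.

At a node $Q$ of size $j$, the algorithm of Ref. 1 computes $f=e(Q,r+k-j)$ and $g=e(Q,r)$. Appending a column to $V$ fits that column exactly, so

$$E(0,r+k)\le E(1,r+k-1)\le\dots\le E(j,r+k-j)\le\dots\le E(k,r). \tag{2}$$

This is the monotonicity of $f$ proved there. The term with index $j$ is the smallest $f$ value at depth $j$, and it takes $\binom nj$ eigenvalue computations. The weighted variant orders nodes by $f+\epsilon g$ and guarantees an error of at most

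$$E(k,r)+\epsilon\,E(0,r). \tag{3}$$

We ask for which $s$ a polynomial-time algorithm can match $E(k,r)$ with $r+s$ components. Our stronger answer uses the following assumption.

**Hypothesis 1.** No bounded-error randomized algorithm decides 3SAT formulas with $\mu$ clauses in time $2^{O(\mu^{0.91})}$.

We do not assume the Exponential Time Hypothesis. The 2026 revision of Ref. 2 reports that it has been refuted, and proposes Almost-ETH in its place. That hypothesis excludes time $2^{\mu^{1-\gamma}}$ for every constant $\gamma>0$, and its randomized form implies Hypothesis 1.

### 2.1. Previous approaches

Later work accelerated the search (Ref. 3) and strengthened the lower bound $E(0,r+k)$ by using column norms and partitions of the data (Ref. 4). A search of depth $j$ also repairs a rank defect of $j$ in joint sparse recovery (Ref. 5).

The lower bound of Ref. 6 does not allow extra components. The closest results are those of Bhaskara and Kumar (Ref. 7), which build on Hardt and Moitra (Ref. 8). Under the small-set expansion conjecture, they rule out $Cr$ components with $(1+\delta)k$ outliers, for every constant $C$ and sufficiently small $\delta$. Under a conjecture on dense subgraphs, they rule out $rn^{\Omega(1)}$ components with exactly $k$ outliers. These bounds measure the extra components against $r$, on instances where nearly all columns are outliers. They do not address $s$ close to $k$, and we know of no earlier result that does.

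Ref. 7 also gives a polynomial-time constant-factor approximation with $2k$ outliers and $O(r\log n)$ components. Lower bounds of our kind therefore require large $r$.

Several ideas below come from earlier work.

- The graph of partial assignments and the case analysis of Claim 3 are due to Manurangsi (Ref. 2).
- Chalermsook et al. (Ref. 9) sample the vertices of this graph to eliminate bicliques.
- The use of a small random subset in Claim 4 is in the spirit of the Kleitman–Winston method (Ref. 10).
- Edges are encoded as sparse vectors in Ref. 8, and Label Cover is encoded by linear equations in Ref. 11.

## 3. The Main Tools

### 3.1. Gap problems

**Fact 1 (Dinur, Ref. 12).** There are a constant $\gamma\in(0,1)$ and a polynomial-time map with the following properties. It takes a 3SAT formula with $\mu$ clauses to a formula $\varphi$ with $\nu\le\mu(\log\mu)^{O(1)}$ variables and three distinct variables per clause. If the input is satisfiable, so is $\varphi$. Otherwise every assignment falsifies at least $\gamma\nu$ clauses of $\varphi$, no two of which share a variable.

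The usual statement (Theorem 6 of Ref. 2) gives a constant fraction of falsified clauses and a bounded number of occurrences per variable. To obtain our form, pad short clauses with fresh variables and choose disjoint clauses greedily. After adding unused variables and halving $\gamma$, we may assume that $\nu=w^{10}$ for a large integer $w$.

**Fact 2 (Label Cover, Refs. 13 and 14).** An instance is a bipartite graph with a set of allowed label pairs on each edge. For every $\eta>0$ there is a finite label set for which the following two cases are NP-hard to distinguish: some labeling satisfies all edges, or no labeling satisfies more than an $\eta$ fraction of them.

### 3.2. Two elementary facts

**Fact 3 (Proposition 10 of Ref. 2).** Let a set $U$ contain $h$ disjoint marked pairs, and let $2\le\ell\le|U|$. The fraction of $\ell$-subsets of $U$ that contain no marked pair is at most $\exp(-h\ell^2/(4|U|^2))$.

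**Fact 4 (Vandermonde).** Write $\psi_D(a)=(1,a,\dots,a^{D-1})^T$. Any $D$ or fewer vectors $\psi_D(a)$ with distinct values of $a$ are linearly independent.

## 4. Our Approach

Let the rows of $Y$ form a basis of the kernel of a matrix $H$. Discarding the columns $Q$ lowers the rank of $Y$ by exactly $|Q|-\operatorname{rank}H_Q$, the number of independent linear relations among those columns of $H$.

We therefore construct $H$ so that one of two extreme cases holds. In the first, some $k$ columns have rank polylogarithmic in $k$, and discarding them is worth almost $k$ components. In the second, every $K$ columns are independent for some $K\gg k$, and discarding them does not lower the rank at all.

### 4.1. From linear relations to outliers

The next claim makes this connection quantitative. It allows a second matrix $G$ that specifies which relations count. We take $G=I$ for the noiseless theorem. A vector is *$K$-sparse* if it has at most $K$ nonzero entries.

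**Claim 1.** Let $H,G$ be integer matrices with $n_0$ columns, and suppose that $\ker H\ne0$. Let $1\le\tau\le k\le K$ be integers, let $\xi>0$ be rational, and put $R=kK$. In time polynomial in $K$ and the input length one can compute $X$ and $r$ with the following properties.

(a) $E(0,r+s)=(\tau-s)R$ for $0\le s<\tau$.

(b) Suppose that some set $Q$ of $k$ columns has $\operatorname{rank}H_Q\le k-\tau$, and that $\|G\lambda\|=\|\lambda\|$ for all $\lambda$ supported on $Q$. Then $E(k,r)\le\xi$. If also $G=I$, then $E(k,r)=0$.

(c) Suppose that every $K$-sparse $\lambda\in\ker H$ has $G\lambda=0$. Then $E(K,r+s)\ge(1-1/k)E(0,r+s)$ for $0\le s<\tau$.

The dimensions of $X$ do not depend on $\xi$.

*Proof.* Let $Y$ be an integer $m_0\times n_0$ matrix whose rows form a basis of $\ker H$. Put $B=GY^T$, and let $\Pi$ be the orthogonal projection onto $\ker B$. For $x\in\mathbb R^{m_0}$ write $x''=\Pi x$ and $x'=x-x''$.

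Put $\beta=\|Y\|_F^{2m_0}$. For any column set $P$, the product of the nonzero eigenvalues of $Y_PY_P^T$ is a positive integer, and each is at most $\|Y\|_F^2$. Hence each is at least $1/\beta$, and

$$\|Y_P^Tx\|^2\ge \operatorname{dist}(x,\ker Y_P^T)^2/\beta. \tag{4}$$

For a positive integer $M$ to be chosen, define

$$X_1=R\beta\,\big[(I-\Pi+M\Pi)Y\ \big|\ \underbrace{\Pi\ \cdots\ \Pi}_{K+1\text{ copies}}\big],\qquad X_2=\big[\underbrace{I_\tau\ \cdots\ I_\tau}_{R\text{ copies}}\big].$$

Let $X$ be block diagonal with blocks $X_1,X_2$, and let $r=m_0$. Then $m-r=\tau$.

Discard at most $K$ columns of $X$, and let $P$ index the surviving columns of $Y$. Suppose that $\ker Y_P^T\subseteq\ker B$. At least one complete copy of $\Pi$ survives. By (4), the quadratic form of the surviving part of $X_1$ at a vector $y$ is at least

$$R^2\beta^2\big(\|Y_P^T(y'+My'')\|^2+\|y''\|^2\big)\ge R^2\beta^2\big(\|y'\|^2/\beta+\|y''\|^2\big)\ge R\|y\|^2. \tag{5}$$

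If nothing is discarded, then $\ker Y^T=0$ and (5) applies. Since $X_2X_2^T=RI_\tau$, the $\tau$ smallest eigenvalues of $XX^T$ equal $R$. This proves (a).

For (c), let $x\in\ker Y_P^T$. Then $Y^Tx$ is a $K$-sparse vector in $\ker H$, so $Bx=0$. Thus (5) applies to every choice of at most $K$ discarded columns. The eigenvalues of the second block remain at least $R-K$. Hence $E(K,r+s)\ge(\tau-s)(R-K)$, which proves (c).

For (b), discard the columns $Q$ of the first part of $X_1$. The space $\ker Y_P^T$ has dimension $k-\operatorname{rank}H_Q\ge\tau$. Every $x$ in this space satisfies

$$\|x\|^2\le\beta\|Y^Tx\|^2=\beta\|Bx\|^2\le\beta\|B\|_F^2\|x'\|^2.$$

The vectors $y=x'+x''/M$ form a space of the same dimension. On this space the quadratic form equals

$$R^2\beta^2(K+1)\|x''\|^2/M^2\ \le\ R^2\beta^3(K+1)\|B\|_F^2\,\|y\|^2/M^2.$$

Choose $M$, of polynomial bit length, so that the right side is at most $\xi\|y\|^2/\tau$. By the Courant–Fischer theorem, the $\tau$ smallest eigenvalues then sum to at most $\xi$. If $G=I$, then $\Pi=0$ and these eigenvalues are zero. ∎

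### 4.2. The construction

Let $\varphi$ be the formula of Fact 1, with $\nu=w^{10}$ variables. Set

$$\ell=w^8,\quad q=w^7,\quad D=3w^8,\quad k=2^w,\quad K=k^{\lceil\sqrt w\rceil},\quad N=\binom\nu\ell.$$

Call a set of literals *consistent* if it contains no complementary pair and does not contain the negations of all three literals of a clause. Let $\Omega$ be the family of consistent sets of size $\ell$. Then $|\Omega|\le2^\ell N$.

The matrix $H$ is built in three steps.

1. Keep each member of $\Omega$ independently with probability $p_1$, the power of two in $[2q/N,\,4q/N)$. Form a graph $\mathcal G$ on the kept sets, joining two of them if their union is consistent. Abort if $\mathcal G$ has more than $2^{2\ell}$ vertices.
2. Keep each $w$-clique of $\mathcal G$ independently with probability $p_2$, the power of two in $\big[2k/\binom qw,\,4k/\binom qw\big)$. Number the kept cliques $1,\dots,n_0$.
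3. Give $H$ one column for each kept clique and a block of $D$ rows for each vertex. In the block of vertex $v$, column $a$ equals $\psi_D(a)$ if clique $a$ contains $v$, and is zero otherwise.

The expected number of vertices is at most $4q2^\ell$, so the probability of aborting is $o(1)$. There are at most $2^{2\ell w}$ cliques of size $w$, and the construction takes time $2^{O(w^9)}$.

Step 2 is what makes the saving polylogarithmic. Without it, a vertex could lie in exponentially many cliques even within a sparse subgraph, and $D$ would have to be exponential in $w$.

## 5. The Lower Bounds

Throughout this section $k$ is larger than a fixed constant, which may be taken as large as we wish.

### 5.1. The noiseless theorem

**Theorem 1 (The noiseless theorem).** Assume Hypothesis 1, and put $K=k^{\lceil\sqrt{\log k}\rceil}$. No randomized polynomial-time algorithm, given $X,k,r$, distinguishes the following two cases.

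- *Yes:* $E(k,r)=0$.
- *No:* $E(K,r+s)\ge(1-1/k)\,E(0,r+s)>0$ for every integer $s$ with $0\le s\le k-(\log k)^{16}$.

The proof combines Claim 1 with Claims 2 and 5 below. Claim 5 depends on Claim 4, which depends on Claim 3. Asymptotic notation refers to $w\to\infty$, with constants that depend only on $\gamma$.

**Claim 2.** If $\varphi$ is satisfiable, then with probability $1-o(1)$ some $k$ columns of $H$ have rank at most $qD=3w^{15}$.

*Proof.* The true literals of a satisfying assignment have $N$ subsets of size $\ell$, and the union of any two is consistent. Step 1 keeps at least $2q$ of them in expectation. By Chebyshev's inequality, $\mathcal G$ contains a $q$-clique with probability $1-o(1)$.

Fix such a clique. Step 2 keeps at least $2k$ of its $w$-subsets in expectation, and hence at least $k$ with probability $1-o(1)$. The corresponding columns vanish outside $q$ blocks of $D$ rows. ∎

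For the next three claims, assume that the original formula is unsatisfiable. Put

$$c=\gamma/192,\qquad \rho=c\ell^2/\nu=cw^6.$$

Call a subfamily of $\Omega$ *small* if it has at most $e^{-\rho}N$ members. For a set $A$ of literals, define

$$\mathcal I(A)=\{v\in\Omega:v\subseteq A\},\qquad \mathcal J(A)=\{v\in\Omega: v\cup\{z\}\text{ is consistent for all }z\in A\}.$$

**Claim 3.** For every $A$, at least one of $\mathcal I(A)$ and $\mathcal J(A)$ is small.

*Proof.* A set of at most $\nu-c\ell$ literals has at most

$$(1-c\ell/\nu)^\ell N\le e^{-\rho}N \tag{6}$$

subsets of size $\ell$. So $\mathcal I(A)$ is small if $|A|\le\nu-c\ell$, and we may assume that $|A|>\nu-c\ell$.

Every member of $\mathcal J(A)$ is contained in $U=\{z:\neg z\notin A\}$. Let $a_0$ and $a_2$ count the variables that have zero and two literals in $A$. Then

$$|U|=2\nu-|A|=\nu+a_0-a_2<\nu+c\ell.$$

If $a_0<\gamma\nu/4$ and $a_2\ge\gamma\nu/2$, then $|U|\le\nu-\gamma\nu/4\le\nu-c\ell$, and (6) shows that $\mathcal J(A)$ is small. In the two remaining cases we find at least $\gamma\nu/4$ disjoint pairs in $U$, none of which is contained in a member of $\mathcal J(A)$.

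- If $a_0\ge\gamma\nu/4$, take the complementary pairs of the variables absent from $A$.
- If $a_0<\gamma\nu/4$ and $a_2<\gamma\nu/2$, take an assignment that agrees with $A$ on every variable having exactly one literal in $A$. By Fact 1, it falsifies at least $\gamma\nu/4$ disjoint clauses that involve only such variables. For each of these clauses, the three negated literals lie in $A\cap U$. Take two of them as a pair. A member of $\mathcal J(A)$ cannot contain this pair, because adding the third literal would make it inconsistent.

We may assume that $|U|\ge\ell$. Since $\ell\le\nu/2$,

$$\binom{|U|}{\ell}\le\Big(1+\frac{c\ell}{\nu-\ell}\Big)^\ell N\le e^{2\rho}N.$$

Since $|U|\le2\nu$, Fact 3 shows that the fraction of these subsets containing none of the pairs is at most $\exp(-\gamma\ell^2/(64\nu))=e^{-3\rho}$. Thus $\mathcal J(A)$ is small. ∎

Define

$$t=\lceil4\nu/\rho\rceil=O(w^4),\qquad b=\lceil2\ell/\rho\rceil=O(w^2),\qquad \Delta=32bt=O(w^6).$$

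**Claim 4.** With probability $1-o(1)$, every nonempty set $S$ of at most $wK$ vertices of $\mathcal G$ contains a vertex with fewer than $\Delta$ neighbors in $S$.

*Proof.* We have $\ln\big(4q(wK)^t\big)=O(w^{5.5})$. Hence, for large $w$,

$$4q\,(wK)^te^{-\rho}\le e^{-\rho/2}. \tag{7}$$

We first exclude two events.

The first event is that some small family $\mathcal I(A)$ contains $t$ kept sets. There are $4^\nu$ choices of $A$, so its probability is at most

$$4^\nu(p_1e^{-\rho}N)^t\le4^\nu e^{-\rho t/2}\le(4/e^2)^\nu=o(1).$$

For $T\subseteq\Omega$, let $A_T$ be the union of the members of $T$. For $Z\subseteq\Omega$, let $\Gamma(Z)$ consist of the members of $\Omega\setminus Z$ that lie in a small family $\mathcal J(A_T)$ for some $t$-subset $T$ of $Z$. This definition does not depend on the sampling. If $|Z|\le wK$, then $|\Gamma(Z)|\le(wK)^te^{-\rho}N$.

The second event is that, for some $Z$ with $1\le|Z|\le wK$, all of $Z$ and at least $b|Z|$ members of $\Gamma(Z)$ are kept. The sets $Z$ and $\Gamma(Z)$ are disjoint. By (7), the probability of this event is at most

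$$\sum_{i\ge1}(p_1|\Omega|)^i\big(e^{-\rho/2}\big)^{bi}\le\sum_{i\ge1}\big(4q\,2^\ell e^{-\ell}\big)^i=o(1).$$

Suppose that neither event occurs. For any set $T$ of $t$ vertices of $\mathcal G$ we have $T\subseteq\mathcal I(A_T)$, so $\mathcal I(A_T)$ is not small. By Claim 3, $\mathcal J(A_T)$ is small. It contains every common neighbor of $T$. Consequently, if $Z$ is a set of vertices of $\mathcal G$, every vertex outside $Z$ with at least $t$ neighbors in $Z$ belongs to $\Gamma(Z)$.

Now suppose that a nonempty set $S$ of size at most $wK$ has minimum degree at least $\Delta$. Put each of its vertices into $Z$ independently with probability $1/(4b)$. Let $Z'$ be the set of vertices of $S\setminus Z$ with at least $t$ neighbors in $Z$.

A vertex of $S$ lies outside $Z$ with probability at least $3/4$. Its number of neighbors in $Z$ is independent of this event, and is binomial with mean at least $8t$. By Chebyshev's inequality, that number is at least $t$ with probability greater than $2/3$. Therefore

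$$\mathbb E\big[|Z'|-b|Z|\big]\ge|S|/2-|S|/4>0.$$

Some choice of $Z$ thus has $|Z'|>b|Z|$. Then $Z'$ is nonempty, and hence so is $Z$. Since $Z'\subseteq\Gamma(Z)$, the second event has occurred, a contradiction. ∎

**Claim 5.** With probability $1-o(1)$, every set of at most $K$ columns of $H$ is linearly independent.

*Proof.* Fix a graph $\mathcal G$ with at most $2^{2\ell}$ vertices that satisfies Claim 4. Let $S$ be a set of $i$ vertices, where $1\le i\le wK$. Repeatedly removing a vertex of degree less than $\Delta$ shows that $S$ contains at most $i\binom{\Delta}{w-1}$ cliques of size $w$.

For a constant $c'$ we have $\binom\Delta{w-1}\le(c'w^5)^w$. Also $\binom qw\ge w^{6w}$. For large $w$ it follows that

$$p_2\binom\Delta{w-1}\le4(2c'/w)^w\le2^{-w}.$$

The expected number of kept cliques inside $S$ is therefore at most $i2^{-w}$. Put $u=3w^7i$. The probability that at least $u$ of them are kept is at most

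$$(i2^{-w})^u/u!\le(e\,i\,2^{-w}/u)^u\le2^{-wu}=2^{-3\ell i}.$$

There are at most $2^{2\ell i}$ sets of size $i$. So with probability $1-o(1)$, every such $S$ contains fewer than $3w^7|S|$ kept cliques.

Assume this, and suppose that $H\lambda=0$ for a nonzero $K$-sparse $\lambda$. Let $F$ be the family of cliques in the support of $\lambda$, and let $S$ be their union. Then $|S|\le wK$, so $|F|<3w^7|S|$.

On average, a vertex of $S$ lies in $w|F|/|S|<D$ members of $F$. Some vertex $v$ therefore lies in at least one and fewer than $D$ of them. In the block of $v$, the equation $H\lambda=0$ is a nontrivial relation among fewer than $D$ distinct vectors $\psi_D(a)$. This contradicts Fact 4. ∎

**Proof of the Noiseless Theorem.** Suppose that a distinguishing algorithm exists. Given a 3SAT formula with $\mu$ clauses, apply Fact 1 and construct $H$. If the construction aborts or $\ker H=0$, answer "unsatisfiable."

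Otherwise apply Claim 1 with $G=I$, $\xi=1$ and $\tau=k-3w^{15}$, and run the algorithm on the result. Since $(\log k)^{16}=w^{16}>3w^{15}$, every $s$ in the theorem satisfies $s<\tau$.

With probability $1-o(1)$, a satisfiable formula gives a Yes instance, by Claims 2 and 1(b). With probability $1-o(1)$, an unsatisfiable formula is either rejected directly or gives a No instance, by Claims 5, 1(a) and 1(c).

Apart from the polynomial cost of Fact 1, the running time is $2^{O(w^9)}=2^{O(\nu^{0.9})}$. Since $\nu\le\mu(\log\mu)^{O(1)}$, the total is $2^{O(\mu^{0.91})}$. This contradicts Hypothesis 1. ∎

### 5.2. The NP-hardness theorem

If we allow an exponentially small optimal error, a deterministic polynomial-time reduction rules out saving any constant fraction of the extra components.

**Theorem 2 (The NP-hardness theorem).** Fix $\delta\in(0,1)$ and a positive integer $C$. Unless P = NP, no polynomial-time algorithm, given $X,k,r$, distinguishes the following two cases.

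- *Yes:* $E(k,r)\le2^{-n^C}$.
- *No:* $E(Ck,r+s)\ge(1-1/k)\,E(0,r+s)\ge1$ for every integer $s$ with $0\le s\le(1-\delta)k$.

The proof uses Claim 1 together with Claim 6, which concerns the following matrices.

Fix an integer $d>3/\delta$, and take an instance from Fact 2 with $\eta<1/(8C^2d^5)$. Let it have $L$ edges. Make $d$ copies of every edge and number them $1,\dots,k$, where $k=dL$. Put $K=Ck$.

Create one column for each edge copy and each label pair allowed on it, and number the columns consecutively from 1. The matrix $G$ has $k$ rows, and $(G\lambda)_i$ is the sum of $\lambda$ over the columns of copy $i$. The matrix $H$ has two kinds of blocks.

- For each vertex $x$ and label $\sigma$ there is a block of $\deg(x)$ rows, with degrees taken in the original graph. In it, column $a$ equals $\psi_{\deg(x)}(a)$ if that column assigns $\sigma$ to $x$, and is zero otherwise.
- There is one further block of $L$ rows. In it, every column of copy $i$ equals $\psi_L(i)$.

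**Claim 6.** If some $K$-sparse $\lambda\in\ker H$ has $G\lambda\ne0$, then some labeling satisfies at least a $1/(8C^2d^5)$ fraction of the edges.

*Proof.* The last block gives $\sum_i(G\lambda)_i\psi_L(i)=0$. By Fact 4, $G\lambda$ has more than $L$ nonzero entries. The support of $\lambda$ therefore meets more than $L/d$ original edges.

Let $\Lambda_x$ be the set of labels assigned to $x$ by columns in the support. By Fact 4, each of these labels is assigned to $x$ by more than $\deg(x)$ such columns. Each column assigns two labels, so

$$\sum_{\text{edges }xy}(|\Lambda_x|+|\Lambda_y|)=\sum_x\deg(x)|\Lambda_x|\le2K=2CdL.$$

At most $L/(2d)$ edges can have $|\Lambda_x|+|\Lambda_y|>4Cd^2$. Hence at least $L/(2d)$ edges meet the support and satisfy $|\Lambda_x||\Lambda_y|\le4C^2d^4$.

Choose an independent uniform label from every nonempty $\Lambda_x$, and label the other vertices arbitrarily. Each of these edges is satisfied with probability at least $1/(4C^2d^4)$. The expected fraction of satisfied edges is at least $1/(8C^2d^5)$. ∎

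**Proof of the NP-Hardness Theorem.** Suppose that a labeling satisfies all edges, and let $Q$ be the $k$ columns that agree with it. They use one label block per vertex and the last block, so

$$\operatorname{rank}H_Q\le\sum_x\deg(x)+L=3L.$$

The set $Q$ has exactly one column from each edge copy, so $G$ preserves the norm of vectors supported on $Q$.

If $\ker H=0$, we may therefore reject the instance. Otherwise apply Claim 1 with $\tau=k-3L>(1-\delta)k$ and $\xi=2^{-n^C}$. This choice of $\xi$ is permitted because $n$ does not depend on $\xi$.

A satisfiable instance gives a Yes instance by Claim 1(b). An instance in which at most an $\eta$ fraction of the edges can be satisfied gives a No instance, by Claims 6, 1(a) and 1(c). ∎

### 5.3. Consequences for algorithms and heuristics

**Theorem 3 (The algorithmic theorem).** Fix $\epsilon\in[0,1)$. Consider algorithms that output a set $Q$ and an integer $s\ge0$ such that

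$$e(Q,r+s)\le\alpha\,E(k,r)+\epsilon\,E(0,r+s). \tag{8}$$

1. Under Hypothesis 1, no randomized polynomial-time algorithm guarantees (8) with $|Q|\le k^{\lceil\sqrt{\log k}\rceil}$ and $s\le k-(\log k)^{16}$. This holds for every finite $\alpha$, even one that depends on the input.
2. Unless P = NP, no polynomial-time algorithm guarantees (8) with $|Q|\le Ck$, $s\le(1-\delta)k$ and $\alpha=2^{n^C}$, for any constants $C$ and $\delta$ as in Theorem 2.

*Proof.* On the instances constructed above, $E(0,r+s)$ is the known integer $\Theta=(\tau-s)R\ge k^2$. In the Yes case, (8) gives an error of at most $1+\epsilon\Theta$. In the No case, every permitted output has error at least $(1-1/k)\Theta$.

For large $k$ these values differ by more than 2. The error of the output is a sum of eigenvalues, and can be approximated within additive error 1 in polynomial time. The algorithm would therefore distinguish the two cases. ∎

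Take $s=0$ in part 2. It shows that the guarantee (3) of Ref. 1 is NP-hard to attain for every constant $\epsilon<1$, by any method. For $\epsilon\ge1$ every subset attains it, because $e(Q,r)\le E(0,r)$.

Theorem 1 also limits the design of heuristics. Let $h(X,k,r)\le E(k,r)$ be any lower bound computable in polynomial time. Under Hypothesis 1, $h$ is nonpositive on infinitely many No instances of Theorem 1, since otherwise the sign of $h$ would distinguish the two cases. On these instances the bound carries no information, although the true optimum is at least $(1-1/k)E(0,r)$. This applies in particular to the bounds of Refs. 1 and 4, and to any polynomial-time relaxation that might replace them.

## 6. Concluding Remarks

The heuristic of Ref. 1 pays one component for each outlier that it has not identified. In the worst case, polynomial time cannot reduce this total by a constant fraction unless P = NP. Under Hypothesis 1 it cannot reduce it by more than a polylogarithmic amount.

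The results have three limitations. The hard matrices have $r>m-k$, and their entries have polynomially many bits. The instances of Theorem 1 have $k=n^{o(1)}$. Finally, a gap remains between the constant saving given by (2) and the saving of $(\log k)^{16}$ that Theorem 1 excludes. We have not optimized the exponent 16, and we do not know whether polynomial time can save a number of components that grows with $k$ at all.
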